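# The Number of Reference Points Needed by Anisotropic-Kernel Two-sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how small the reference set of a kernel two-sample test can be when each reference point carries its own covariance matrix. To detect all small departures of frequency at most $\lambda$ in dimension $d$, using Gaussian bins of aspect ratio at most $\kappa$, the necessary and sufficient number of reference points is $\lambda^d/\min(\kappa,\lambda)^{(d-1)/2}$, up to factors logarithmic in the sample size. Anisotropy therefore lowers the requirement from $\lambda^d$ to $\lambda^{(d+1)/2}$, and no further. The gain needs no low-dimensional structure in the data. The lower bound applies to every test that reads its histograms with a small measurement error, even if the reference points and covariances are chosen sequentially from the data. We deduce the minimax separation rate over Sobolev balls, up to logarithms, as a function of the sample size, the number of reference points and the aspect ratio.

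## 1 Introduction

We consider the problem of deciding whether two densities $p$ and $q$ on $\Omega=[0,1]^d$, $d\ge2$, are equal, when the samples are compared through their histograms on a limited number of bins. A *bin* is a function
$$a(z)=\exp\{-\tfrac12(z-z_0)^T\Sigma^{-1}(z-z_0)\},\tag{1}$$
with a reference point $z_0\in\mathbb R^d$ and a positive definite covariance $\Sigma$. Its *axes* are the square roots of the eigenvalues of $\Sigma$. Its *aspect ratio* is the longest axis divided by the shortest.

Cheng, Cloninger and Coifman [7] build a Maximum Mean Discrepancy (MMD) statistic from $n_R$ bins, each with its own covariance. They observe that $n_R$ can be far smaller than the sample size $n$, and they show numerically that anisotropy helps on locally low-dimensional data. Their consistency theorem fixes the kernel and the direction of $p-q$, and assumes that the bins respond to this direction. They leave the optimization of the reference set and of the covariance field outside their analysis.

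We ask how many bins are needed to respond to *every* departure of a given resolution, and how much the best covariance field can save. At frequency $\lambda$ and aspect ratio at most $\kappa\in[1,\infty]$, the answer is
$$R_\kappa(\lambda)=\frac{\lambda^d}{\min(\kappa,\lambda)^{(d-1)/2}},\tag{2}$$
up to logarithms. In dimension $7$, that of the leukemia data in [7], isotropic bins need about $\lambda^7$ reference points and anisotropic bins about $\lambda^4$.

The paper makes three contributions. It constructs a kernel of the type proposed in [7] that attains (2). It shows that no choice of reference points, covariances or spectral filter does better. Finally, it shows that the covariance must vary: one anisotropic matrix shared by all reference points gains nothing in the exponent.

The rest of this section explains the exponent and reviews earlier work. Section 2 defines the tests, and Section 3 states the results. Section 4 comments on implementation and Section 5 on open questions. Proofs are in Appendix A.

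### 1.1 Main Idea

Suppose that $p-q$ lives on a disc of radius $h$ and thickness $1/\lambda$, where $1/\lambda\le h\le1$, and oscillates across the disc. A bin responds only if it is thin in the direction of oscillation.

A round bin must then have radius about $1/\lambda$. Placed at random, it meets the disc with probability about $h^{d-1}/\lambda$. A flat bin of unit diameter and thickness $1/\lambda$ must pass through the disc and be parallel to it within an angle $1/(\lambda h)$. For a random flat bin this has probability about $\lambda^{-1}(\lambda h)^{1-d}$.

For each of the two shapes there is a value of $h$ at which the probability drops to $\lambda^{-d}$. However, the product of the two probabilities is $\lambda^{-(d+1)}$ for every $h$. A mixture of the shapes therefore responds with probability at least of order $\lambda^{-(d+1)/2}$, and the worst case is $h=\lambda^{-1/2}$.

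An uncertainty principle extends this calculation from discs to all departures. In the other direction, we show that the disc with $h=\lambda^{-1/2}$ is at least this hard to find for bins of every shape.

### 1.2 Related Work

Without a limit on the number of bins, the separation rate for smoothness $s$ is $n^{-2s/(4s+d)}$. This rate goes back to Ingster [16]. It is attained by the isotropic Gaussian MMD [18], also in near-linear time [10], and [8] treats data on manifolds.

One random location almost surely distinguishes a fixed pair of distributions at the population level [11], and locations can be optimized on training data [17]. Neither result is uniform over departures. The error of approximating MMD on a reference set is bounded in [12]. Sufficient numbers of random Fourier features and of Nyström landmarks for optimal testing are given in [9] and [6]. These works approximate a given kernel. We know of no earlier result that optimizes over covariance fields or identifies the threshold (2).

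Our flat features are windowed ridgelets [4], and the hardest departure has the parabolic shape of a curvelet [5]. Anisotropic Gaussians are related to curvelet approximation in [15]. The uncertainty argument follows Donoho and Stark [14], and the incoherence of wavelets and ridgelets appears in [13]. An uncertainty principle is used to detect sparse signals from random Fourier samples in [2].

Above the threshold (2), the required sample size is proportional to $\lambda^d/\sqrt{n_R}$ until $n_R$ reaches $\lambda^d$. This parallels the public-coin rate for distributed Gaussian testing in [19]. We prove the version needed here with strong data processing, a standard tool in distributed inference [20]. The main novelty is the threshold itself.

## 2 Reference Sets and Test Statistics

We use the random-label form of the two-sample problem. The pairs $(Z_i,\epsilon_i)$, $i\le n$, are independent, and $\epsilon_i$ is a fair sign. The point $Z_i$ has density $p$ if $\epsilon_i=1$ and $q$ otherwise. We assume $p,q\le2$ and put
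$$\mu=(p+q)/2,\qquad g=(p-q)/2,$$
both extended by zero outside $\Omega$. The pooled sample $Z=(Z_1,\dots,Z_n)$ is drawn from $\mu$.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$. The Fourier transform is unitary, and $\|g\|_{H^s}^2=\int(1+|\omega|^2)^s|\hat g|^2$. We say that $g$ has *frequency at most* $\lambda$ if
$$\int_{|\omega|\le\lambda}|\hat g|^2\ge\tfrac12\|g\|^2 .$$
Positive constants $c,C$ depend only on $d$ unless stated otherwise.

### 2.1 Tests based on reference points

Fix $0<\eta\le1$. An *$(n_R,\kappa)$-test* sees $Z$ and an independent random seed, and chooses at most $n_R$ bins $a_r$ of aspect ratio at most $\kappa$. It then receives the histogram differences
$$D_r=\sum_{i}\epsilon_ia_r(Z_i)+\eta\sqrt{1+N_r}\,\xi_r,\qquad N_r=\sum_ia_r(Z_i),\tag{3}$$
where the $\xi_r$ are independent standard normal variables. Its decision is any measurable function of $Z$, the seed and $(D_r)_r$.

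A *sequential* test may also let $a_r$ depend on $D_1,\dots,D_{r-1}$. Tests are not sequential unless we say so.

The definition allows reference points sampled from the data, covariances from local PCA, arbitrary weights and spectral filters, and thresholds computed from the pooled sample. Sequential tests include searches over locations and covariances, provided every histogram evaluation is counted.

The error in (3) is a fraction $\eta$ of the Poisson scale of the bin count. Some limit on precision is unavoidable when arbitrary decision rules are allowed. For a generic bin the $2^n$ signed sums are distinct, so one exact value would reveal every label.

### 2.2 A kernel with a random covariance field

Given $\lambda\ge3$, let
$$\kappa_1=\min(\kappa,\lambda/\log\lambda),\qquad \ell=\kappa_1/\lambda,\qquad w(t)=\sum_{k=0}^d(-1)^k\binom dk e^{-(t-k)^2/2}.$$
For $1/\lambda\le\tau\le\ell$ and a unit vector $\theta$, define a round and a flat profile,
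$$\phi^{\tau}(y)=\tau^{-d/2}e^{-|y|^2/2\tau^2},\qquad
\phi^{\tau,\theta}(y)=(\tau\ell^{d-1})^{-1/2}\,w(\theta\cdot y/\tau)\,e^{-|y^\perp|^2/2\ell^2},$$
where $y^\perp$ is the component of $y$ orthogonal to $\theta$. A *feature* is a translate of a profile by some $x\in\mathbb R^d$. We use two measures on features, writing $d\theta$ for the uniform probability measure on the sphere:

- $\nu_0$ gives $\phi^{1/\lambda}(\cdot-x)$ the measure $\lambda^d\,dx$.
- $\nu_1$ gives $\phi^{\ell}(\cdot-x)$ the measure $\ell^{-d}dx$, and gives $\phi^{\tau,\theta}(\cdot-x)$ the measure $\tau^{-d-1}d\tau\,d\theta\,dx$.

The restriction of $\nu_0+\nu_1$ to $x\in[-1,2]^d$ has mass between $3^d\lambda^d$ and $3^{d+1}\lambda^d$. Let $\pi$ be its normalization.

Draw $m=\lfloor n_R/(d+1)\rfloor$ independent features $\phi_j$ from $\pi$. Each is a linear combination of at most $d+1$ bins of aspect ratio at most $\kappa$. Let $\widetilde W_j$ be the same combination of the values (3), and set
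$$T=\sum_{j=1}^m\widetilde W_j^2.\tag{4}$$
Apart from scaling and measurement error, $T$ is the MMD statistic of the kernel $k(z,z')=\sum_j\phi_j(z)\phi_j(z')$. This is a filtered kernel in the sense of [7], with a block-diagonal filter.

The test rejects when $T>t_\alpha$. Here $t_\alpha$ is the smallest $(1-\alpha)$-quantile of $T$, given $Z$ and the features, under independent fair labels. When $p=q$ this is the true conditional law, so the test has level $\alpha$.

## 3 Analysis of Testing Power

### 3.1 The separation rate

Fix $\alpha\in(0,1/2)$. Let $\rho^*=\rho^*(n,n_R,\kappa)$ be the infimum of the $\rho$ for which some $(n_R,\kappa)$-test of level $\alpha$ has power at least $1-\alpha$ whenever $\|g\|_{H^s}\le1$ and $\|g\|\ge\rho$.

**Theorem 3.1.** *Let $s>d/2$, and put*
$$\rho_1=n^{-\frac{2s}{4s+d}}+(n\sqrt{n_R})^{-\frac{s}{2s+d}},\qquad
\rho_2=\big(n_R\,\kappa^{\frac{d-1}2}\big)^{-\frac sd}+n_R^{-\frac{2s}{d+1}}.$$
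*There are constants $c,C$, depending only on $d,s,\alpha,\eta$, such that for all $n\ge C$, $n_R\ge1$ and $1\le\kappa\le\infty$,*
$$c\big(\rho_1+\rho_2(\log n)^{-C}\big)\le\rho^*\le C\big(\rho_1+\rho_2(\log n)^{s}\big).$$
*The test (4) attains the upper bound. The lower bound $c\rho_2(\log n)^{-C}$ also holds for sequential tests.*

The term $\rho_1$ does not depend on the shape of the bins. The term $\rho_2$ comes from the threshold (2). The next three subsections give the ingredients.

### 3.2 An uncertainty principle and the power of the test

The first proposition says that no departure can place all of its response on a few features.

**Proposition 3.2.** *Let $\lambda\ge\lambda_0(d)$ and $\Lambda=\kappa_1^{-(d-1)/2}$. Every $f\in L^2$ satisfies $\mathbb E_\pi\langle f,\phi\rangle^2\le C\lambda^{-d}\|f\|^2$. If $g$ is supported in $\Omega$ and has frequency at most $\lambda$, then*
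$$\mathbb E_\pi\min\{\langle g,\phi\rangle^2,\ \Lambda\|g\|^2\}\ge c\lambda^{-d}\|g\|^2 .$$

**Theorem 3.3.** *Let $\lambda\ge\lambda_0(d)$, $n\ge\lambda^d$ and $n_R\ge d+1$. If $g\neq0$ has frequency at most $\lambda$, the test (4) accepts with probability at most*
$$C_{d,\alpha}\left(\frac{\lambda^d}{n_R\,\kappa_1^{(d-1)/2}}+\frac{\lambda^d}{n\|g\|^2\sqrt{\min(n_R,\lambda^d)}}\right).$$

Like the finite-sample bound in [7], the second term decays as $1/(n\|g\|^2)$. Here the constant is uniform over departures. The assumption that the bins respond to $g$ is replaced by the first term, which is at most a constant times $(\log\lambda)^{(d-1)/2}R_\kappa(\lambda)/n_R$.

### 3.3 Departures that escape every small reference set

Let $L\ge1$ and $\lambda\ge128L$. Put
$$h=\sqrt{\min(\kappa,\lambda)}\,/\lambda,\qquad R=R_\kappa(\lambda)=\lambda/h^{d-1}.$$
Fix a smooth even function $0\le\chi\le1$ that equals $1$ for $|y|\le1/8$ and $0$ for $|y|\ge1/4$. Draw $x$ uniformly from $[1/4,3/4]^d$ and, independently, $\theta$ uniformly from the sphere. With $\Gamma=\lambda^{-2}\theta\theta^T+h^2(I-\theta\theta^T)$, define the random *wave packet* $\psi$ by
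$$\psi_0(y)=R^{1/2}e^{-y^T\Gamma^{-1}y/2}\sin(2\sqrt L\,\lambda\,\theta\cdot y),\qquad\psi(z)=(\chi\psi_0)(z-x).$$

**Proposition 3.4.** *(i) The packet is supported in $\Omega$, has integral zero, and satisfies*
$$\|\psi\|\ge c,\qquad\|\psi\|_\infty\le R^{1/2},\qquad\|\psi\|_{H^s}\le C_{d,s}(\sqrt L\lambda)^s,\qquad\sup_z\mathbb E|\psi(z)|\le CR^{-1/2}.$$

*(ii) There is $C_0=C_0(d)$ such that every bin $a$ of aspect ratio at most $\kappa$ satisfies*
$$\Pr\big[\,|\langle\psi,a\rangle|>C_0e^{-L/2}\,\big]\le CL^{d/2}/R.$$

We say that $a$ *sees* $\psi$ when the event in (ii) occurs. The proposition involves neither sampling nor measurement error. If $n_R$ is smaller than $R$ by a power of $\lambda$, then $L$ can be a power of $\lambda$. For most packets, the population histograms of $p,q=1\pm\rho\psi$ then agree to within $2C_0\rho e^{-L/2}$ at every reference point.

Agreement of the means does not by itself rule out a test, since the bins depend on the sample and the decision rule is arbitrary. The next theorem covers both possibilities.

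**Theorem 3.5.** *Let $n\ge3$, $L=2\log n$, $\lambda\ge128L$, $n_R\le R$ and $0<\rho\le\frac12R^{-1/2}$. For every sequential $(n_R,\kappa)$-test of level $\alpha$, the power against $p,q=1\pm\rho\psi$, averaged over $\psi$, is at most*
$$\alpha+C\left\{\frac{L^{d/2}n_R}{R}+\Big(\frac{L\rho\sqrt{n_R}}{\eta^2}\Big)^{1/3}+\frac1n\right\}.$$

The bound grows with $n$ only through $\log n$. If $n_R\le\lambda^{-\varepsilon}R$ and $\rho\le\lambda^{-d/2-\varepsilon}$, no sample size polynomial in $\lambda$ gives nontrivial average power. This remains true when $\eta$ is a sufficiently small negative power of $\lambda$.

### 3.4 The sample size above the threshold

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. For an integer $\lambda\ge1$, let $J=\lambda^d$ and
$$g(z)=\rho\sum_{j\in\{0,\dots,\lambda-1\}^d}t_j\,\varphi(\lambda z-j),\tag{5}$$
where $0<\rho\le1$ and the $t_j$ are independent fair signs.

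**Proposition 3.6.** *For every $(n_R,\infty)$-test of level $\alpha$, the average power against $p,q=1\pm g$ is at most*
$$\alpha+\rho^2\Big(\frac{2n}J+\log J\Big)\sqrt{\min\{J,\ n_R\log(1+\eta^{-2})\}}.$$

### 3.5 Comparison of kernels

Theorem 3.1 gives the following separation rates, up to logarithms.

| Size of the reference set | Isotropic bins | Arbitrary covariance field |
|---|---|---|
| $n_R\le n^{\frac{2(d+1)}{8s+3d-1}}$ | $n_R^{-s/d}$ | $n_R^{-2s/(d+1)}$ |
| $n^{\frac{2(d+1)}{8s+3d-1}}\le n_R\le n^{\frac{2d}{4s+d}}$ | $n_R^{-s/d}$ | $(n\sqrt{n_R})^{-s/(2s+d)}$ |
| $n_R\ge n^{\frac{2d}{4s+d}}$ | $n^{-2s/(4s+d)}$ | $n^{-2s/(4s+d)}$ |

Anisotropy thus improves the exponent whenever $n_R=n^\gamma$ with $0<\gamma<2d/(4s+d)$. The improvement depends on the distinctive feature of [7], that the covariance changes with the reference point.

**Corollary 3.7.** *Consider tests whose bins all share one covariance matrix, of any aspect ratio, chosen from $Z$ and the seed. Their separation rate obeys the lower bound of Theorem 3.1 with $\kappa=1$.*

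## 4 Practical Considerations

The test of Section 2.2 has three steps.

1. Choose the resolution $\lambda$ and draw the features from $\pi$.
2. Compute the histograms and the statistic (4), at cost $O(n\,n_R)$.
3. Compare with $t_\alpha$, which can be approximated by redrawing the signs and the $\xi_r$.

The bins do not depend on the data, so one reference set can serve many pairwise comparisons. Adding the errors $\xi_r$ is unnecessary in practice, because the proof of Theorem 3.3 also applies with $\eta=0$. The constants depend on $d$ and have not been optimized, and we report no numerical experiments.

## 5 Discussion and Remarks

A covariance field of aspect ratio $\kappa\le\lambda$ saves a factor $\kappa^{(d-1)/2}$ in reference points, up to logarithms. We close with three remarks.

**Learned and random covariances.** In [7], covariances are useful because they follow the geometry of the data. Our hardest alternatives have a uniform pooled density, so there is no such geometry to learn. The gain comes from mixing shapes and orientations. The corresponding problem on a curved manifold is not treated here.

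**The observation model.** The finite-sample lower bounds are proved for random labels and the measurement model (3). Proposition 3.4 needs neither. We have not determined the exact logarithmic factors.

**Sequential search.** Using the labels to place bins cannot lower the threshold (2). We do not know whether it can reduce the sample size in the middle row of the table.

## Appendix A. Proofs in Section 3

### A.1 Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* For $j=0,1$, let $U_j$ map $f\in L^2(\mathbb R^d)$ to the function $\phi\mapsto\langle f,\phi\rangle$, viewed in $L^2(\nu_j)$. By translation invariance and Plancherel's theorem, $U_j^*U_j$ is the Fourier multiplier $(2\pi)^dM_j$, where $M_0(\omega)=e^{-|\omega|^2/\lambda^2}$ and
$$M_1(\omega)=e^{-\ell^2|\omega|^2}+\ell^{d-1}\int\!\!\int_{1/\lambda}^{\ell}|\hat w(\tau\,\theta\cdot\omega)|^2e^{-\ell^2|\omega^\perp|^2}\tau^{-d}\,d\tau\,d\theta .$$
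Here $|\hat w(t)|=|2\sin(t/2)|^de^{-t^2/2}$. We claim that
$$M_0,M_1\le C\ \text{ everywhere},\qquad M_0,M_1\ge c\ \text{ for }|\omega|\le\lambda.\tag{6}$$
This is clear for $M_0$. The upper bound on $M_1$ follows from
$$\int_0^\infty|\hat w(\tau t)|^2\tau^{-d}d\tau=C|t|^{d-1},\qquad\int e^{-\ell^2|\omega^\perp|^2}d\theta\le C(\ell|\omega|)^{1-d}.$$
For the lower bound, the first term of $M_1$ suffices when $|\omega|\le2/\ell$. When $2/\ell<|\omega|\le\lambda$, restrict the integral to $\tau\in[1/|\omega|,2/|\omega|]$ and to $\theta$ within an angle $1/(\ell|\omega|)$ of $\omega$. There $\tau\,\theta\cdot\omega\in[\cos\frac12,2]$ and $\ell|\omega^\perp|\le1$. The second term is therefore at least $c\,\ell^{d-1}|\omega|^{d-1}(\ell|\omega|)^{1-d}=c$.

This proves (6). In particular $\|U_j\|\le C$, which gives the first assertion.

Next, let $\phi$ be a feature of $\nu_0$ and $\phi'$ a feature of $\nu_1$. Then
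$$|\langle\phi,\phi'\rangle|\le\|\phi\|_1\|\phi'\|_\infty\le C\lambda^{-d/2}(\ell^{d-1}/\lambda)^{-1/2}=C\Lambda.\tag{7}$$

Let $\|g\|=1$ and $u_j=U_jg$, and put
$$\varepsilon^2=\sum_{j=0,1}\int\min(u_j^2,\Lambda)\,d\nu_j .$$
Write $u_j=u_j'+u_j''$, where $u_j'=u_j\mathbf 1\{u_j^2>\Lambda\}$. Then $\|u_j''\|_{L^2(\nu_j)}\le\varepsilon$. The set where $u_j'\ne0$ has measure at most $\varepsilon^2/\Lambda$, so Cauchy–Schwarz gives $\|u_j'\|_{L^1(\nu_j)}\le C\varepsilon/\sqrt\Lambda$. By (6) and (7),
$$c\le(2\pi)^{2d}\!\int M_0M_1|\hat g|^2=\langle U_0^*u_0,U_1^*u_1\rangle\le C\varepsilon+C\Lambda\|u_0'\|_{L^1}\|u_1'\|_{L^1}\le C(\varepsilon+\varepsilon^2).$$
Hence $\varepsilon\ge c$.

It remains to discard the features with $x\notin[-1,2]^d$. Every feature satisfies $|\phi(z)|\le C\lambda^{d/2}e^{-|z-x|^2/4\ell^2}$ and $\langle g,\phi\rangle^2\le\int_\Omega\phi^2$. The discarded features thus contribute to $\varepsilon^2$ at most
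$$C\lambda^{2d}\int_{|y|\ge1}e^{-|y|^2/2\ell^2}dy\le C\lambda^{2d}e^{-(\log\lambda)^2/4},$$
which tends to zero as $\lambda\to\infty$. Dividing by the normalizing mass of $\pi$ finishes the proof. ∎

*Proof of Theorem 3.3.* First condition on the features. Put
$$b_j=\langle g,\phi_j\rangle,\qquad\Theta=\sum_jb_j^2,\qquad G_{jj'}=\langle\mu\phi_j,\phi_{j'}\rangle,\qquad H^2=m+\|G\|_F^2 .$$
Write $\widetilde W_j=W_j+e_j\zeta_j$. Here $W_j=\sum_i\epsilon_i\phi_j(Z_i)$, the scale $e_j$ is a function of $Z$, and the $\zeta_j$ are independent standard normal variables, independent of the data. With $\Delta=\sum_ik(Z_i,Z_i)+\sum_je_j^2$, we have $T-\Delta=Q+E$, where
$$Q=\sum_{i\ne i'}\epsilon_i\epsilon_{i'}k(Z_i,Z_{i'}),\qquad E=\sum_j\big\{2W_je_j\zeta_j+e_j^2(\zeta_j^2-1)\big\}.$$
Since $\mathbb E[\epsilon_if(Z_i)]=\langle g,f\rangle$, we get $\mathbb EQ=n(n-1)\Theta$. The variance formula for a U-statistic gives
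$$\operatorname{Var}Q\le4n^3b^TGb+2n^2\|G\|_F^2\le4n^3\Theta H+2n^2H^2 .$$

The bins of one feature share a product of axes $V\ge\lambda^{-d}\ge1/n$, and their coefficients are at most $CV^{-1/2}$ in absolute value. Each of their counts satisfies $\mathbb E(1+N_r)^2\le C(nV)^2$. Thus $\mathbb Ee_j^4\le Cn^2$.

Also $\|\phi_j\|\le C$ and $\|\phi_j\|_\infty^2\le Cn$, so $\mathbb EW_j^4\le C(n^4b_j^4+n^2)$. The variable $E$ is centered, and by Cauchy–Schwarz,
$$\mathbb EE^2=\sum_j\big(4\,\mathbb EW_j^2e_j^2+2\,\mathbb Ee_j^4\big)\le C(n^3\Theta+n^2m).$$
As $H\ge1$, it follows that
$$\operatorname{Var}(T-\Delta)\le C(n^3\Theta H+n^2H^2).\tag{8}$$

Let $\mathbb E_0$ refer to the pair $(\mu,\mu)$, under which $Z$ has the same law. Markov's inequality gives $(t_\alpha-\Delta)_+^2\le\alpha^{-1}\mathbb E_0[(T-\Delta)^2\mid Z]$. By (8) with $\Theta=0$, the right side has mean at most $Cn^2H^2/\alpha$.

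Acceptance requires $T-\Delta\le\mathbb EQ/2$ or $t_\alpha-\Delta\ge\mathbb EQ/2$. For $\Theta>0$, its conditional probability is therefore at most $C_{d,\alpha}(u+u^2)$ with $u=H/(n\Theta)$. Being a probability, it is at most $C_{d,\alpha}H/(n\Theta)$ after enlarging the constant.

Now average over the features. The first part of Proposition 3.2, with $f=\mu\phi_j$, gives $\mathbb EH^2\le C(m+m^2\lambda^{-d})$. The variables $Y_j=\min\{b_j^2,\Lambda\|g\|^2\}$ are independent, with $\mathbb EY_j\ge c\lambda^{-d}\|g\|^2$ and $\operatorname{Var}Y_j\le\Lambda\|g\|^2\,\mathbb EY_j$. Chebyshev's inequality yields
$$\Pr\big[\Theta<\tfrac c2\,m\lambda^{-d}\|g\|^2\big]\le C\Lambda\lambda^d/m .$$
The probability of acceptance is thus at most
$$\frac{C\Lambda\lambda^d}{m}+C_{d,\alpha}\frac{\lambda^d(\sqrt m+m\lambda^{-d/2})}{n\,m\,\|g\|^2}.$$
Since $m\ge n_R/(2d+2)$, this is the claim. ∎

### A.2 Proof of Proposition 3.4

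(i) The function $\chi\psi_0$ is odd and vanishes for $|y|\ge1/4$. This gives the support and the zero integral. The sup-norm bound is immediate.

The substitution $y=\Gamma^{1/2}u$ has Jacobian $1/R$ and turns $\psi_0$ into $R^{1/2}e^{-|u|^2/2}\sin(2\sqrt L\,\theta\cdot u)$. Since $1/\lambda\le h\le\lambda^{-1/2}$, the cutoff equals $1$ for $|u|\le\sqrt\lambda/8$, a set containing the unit ball. Therefore $\|\psi\|\ge c$, $\|\psi_0\|_1\le CR^{-1/2}$, and
$$\|(1-\chi)\psi_0\|_1\le Ce^{-\lambda/256}\le Ce^{-L/2}.\tag{9}$$
Averaging over $x$ gives $\mathbb E|\psi(z)|\le2^d\|\psi_0\|_1$. Derivatives of $\psi$ of order $k$ have $L^2$ norm at most $C_{d,k}(\sqrt L\lambda)^k$. Interpolation gives the Sobolev bound.

(ii) Let $a$ be the bin (1), and let $\omega=2\sqrt L\lambda\theta$. Completing the square,
$$\Big|\int a(z)\,e^{-(z-x)^T\Gamma^{-1}(z-x)/2}\,e^{i\omega\cdot z}dz\Big|=\frac{(2\pi)^{d/2}\,e^{-(A+B)/2}}{\det(\Sigma^{-1}+\Gamma^{-1})^{1/2}},$$
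where
$$A=(x-z_0)^T(\Sigma+\Gamma)^{-1}(x-z_0),\qquad B=\omega^T(\Sigma^{-1}+\Gamma^{-1})^{-1}\omega .$$
The denominator is at least $R\ge1$. In view of (9), it suffices to bound $\Pr[A\le L,\ B\le L]$. We use orthonormal coordinates in which $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$.

*The direction.* For positive definite $P,P'$, the value $y^T(P+P')^{-1}y$ is the minimum of $y_1^TP^{-1}y_1+y_2^TP'^{-1}y_2$ over $y_1+y_2=y$. So if $B\le L$, we can write $\theta=e+e'$ with
$$e^T\Sigma e+e'^T\Gamma e'\le\frac1{4\lambda^2}.\tag{10}$$
It follows that $|e'|\le\frac12$, $|e'^\perp|\le\frac1{2\lambda h}$ and $|e_j|\le\frac1{2\lambda\sigma_j}$. Because $(1-\theta\cdot e')\theta=e+e'^\perp$ and $1-\theta\cdot e'\ge\frac12$,
$$|\theta_j|\le\gamma_j:=\min\Big\{1,\ \frac1{\lambda\sigma_j}+\frac1{\lambda h}\Big\}\quad\text{for all }j.$$
The segments joining the origin to such unit vectors lie in the box $\prod_j[-\gamma_j,\gamma_j]$. Comparing volumes gives
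$$\Pr[B\le L]\le C\prod_j\gamma_j.\tag{11}$$

Since $|e|\ge\frac12$, some index $j_0$ has $|e_{j_0}|\ge1/(2\sqrt d)$, and then $\sigma_{j_0}\le\sqrt d/\lambda$. Unless the event $B\le L$ is empty, the bound on the aspect ratio therefore gives
$$\sigma_j\le\sqrt d\,\kappa/\lambda\quad\text{for all }j.\tag{12}$$

*The position.* Fix $\theta$ with $B\le L$. From (10) and $\theta^T\Gamma\theta=\lambda^{-2}$ we get $e^T(\Sigma+\Gamma)e\le3/\lambda^2$. If $A\le L$, Cauchy–Schwarz gives
$$|e\cdot(x-z_0)|\le\sqrt{3L}/\lambda,\qquad|(x-z_0)_j|\le\sqrt L(\sigma_j+h)\quad\text{for all }j.$$
Each coordinate of $x$ also ranges over an interval of length at most $\sqrt d$. Put $\gamma_j'=\min\{1,\sigma_j+h\}$, so that $\gamma_j'\ge h$. Integrating first in the coordinate $j_0$,
$$\Pr[A\le L\mid\theta]\le\frac{CL^{d/2}}\lambda\prod_{j\ne j_0}\gamma_j'\le\frac{CL^{d/2}}{\lambda h}\prod_j\gamma_j'.\tag{13}$$

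*The product.* If $\sigma_j\le h$, then $\gamma_j\gamma_j'\le2h$. If $\sigma_j>h$, then by (12),
$$\gamma_j\gamma_j'\le\frac2{\lambda h}\min\{1,\ 2\sqrt d\,\kappa/\lambda\}\le\frac{C\min(\kappa,\lambda)}{\lambda^2h}=Ch .$$
Multiplying (11) and (13) gives $CL^{d/2}h^{d-1}/\lambda=CL^{d/2}/R$. ∎

### A.3 Proof of Theorem 3.5

The following lemma compares biased and fair labels under sequential measurements.

**Lemma A.1.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent signs with means $\beta_i\in[-\frac12,\frac12]$. For $r\le n_R$, let*
$$y_r=\sum_i\epsilon_iv_{ir}+\eta\xi_r,$$
*where $(v_{ir})_i\in[-1,1]^n$ is a measurable function of $y_1,\dots,y_{r-1}$. Denote the law of $y$ by $P_\beta$, and put*
$$\mathcal K(y)=\sum_r\Big\{\Big(\sum_i\beta_iv_{ir}\Big)^2+\sum_i|\beta_i|v_{ir}^2\Big\}.$$
*Then for $0<\delta\le1$,*
$$\operatorname{TV}(P_\beta,P_0)\le P_0[\mathcal K>\delta^2\eta^2]+C\delta .$$

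*Proof.* Modify the rule by using zero vectors from the first step at which the partial sum of $\mathcal K$ would exceed $\delta^2\eta^2$. This changes neither density of $y$ on the set $\{\mathcal K\le\delta^2\eta^2\}$. Since $\operatorname{TV}(P_\beta,P_0)=\int(dP_0-dP_\beta)_+$, it suffices to prove the bound $C\delta$ when $\mathcal K\le\delta^2\eta^2$ everywhere.

For $t\in[0,1]$, let $f_t$ be the density of $P_{t\beta}$, and let $\mathbb E_t$ be expectation when the means are $t\beta_i$. Up to a constant independent of $t$, the joint density of $(\epsilon,y)$ is
$$\prod_i(1+t\beta_i\epsilon_i)\,\exp\Big\{-\frac1{2\eta^2}\sum_r\Big(y_r-\sum_i\epsilon_iv_{ir}\Big)^2\Big\}.$$
Hence
$$\partial_t\log f_t(y)=\sum_i\beta_i\,\mathbb E_t\Big[\frac{\epsilon_i}{1+t\beta_i\epsilon_i}\,\Big|\,y\Big].$$
Given $y$ and the other signs, the law of $\epsilon_i$ is proportional to $(1+t\beta_i\epsilon_i)e^{u_i\epsilon_i}$, where
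$$u_i=\eta^{-2}\sum_rv_{ir}\Big(y_r-\sum_{j\ne i}\epsilon_jv_{jr}\Big)=X_i+\epsilon_iS_i,\qquad X_i=\eta^{-1}\sum_rv_{ir}\xi_r,\qquad S_i=\eta^{-2}\sum_rv_{ir}^2 .$$
Therefore
$$\partial_t\log f_t(y)=\mathbb E_t\Big[\sum_i\beta_iF_i(u_i)\,\Big|\,y\Big],\qquad F_i(u)=\frac{\tanh u}{1+t\beta_i\tanh u}.$$
We have $F_i(0)=0$, $F_i'(0)=1$ and $|F_i'|,|F_i''|\le C$. So $|F_i(u_i)-X_i|\le C(X_i^2+S_i)$.

Each $\xi_r$ is independent of the vectors chosen up to step $r$ and of the earlier errors. Orthogonality of martingale increments gives
$$\mathbb E_tX_i^2=\mathbb E_tS_i,\qquad\mathbb E_t\Big(\sum_i\beta_iX_i\Big)^2=\eta^{-2}\,\mathbb E_t\sum_r\Big(\sum_i\beta_iv_{ir}\Big)^2\le\delta^2 .$$
Since $\sum_i|\beta_i|S_i\le\delta^2$, we obtain $\int|\partial_tf_t|\le\delta+C\delta^2$. Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 3.5.* Put $g=\rho\psi$ and $\delta=(L\rho\sqrt{n_R}/\eta^2)^{1/3}$. We may assume $\delta\le1$.

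Since $\mu=1$, the pooled sample is uniform and independent of $\psi$, as it is under the null $p=q=1$. Given $Z$, the seed and $\psi$, Lemma A.1 applies to $y_r=D_r/\sqrt{1+N_r}$, with $\beta_i=g(Z_i)$ and
$$v_{ir}=\frac{a_r(Z_i)}{\sqrt{1+N_r}},\qquad\sum_iv_{ir}^2\le1.\tag{14}$$
The average power is thus at most $\alpha+C\delta+\Pr[\mathcal K>\delta^2\eta^2]$. In this last probability the test is run under the null, so $\psi$ is independent of $Z$ and of all the bins.

We next control sampling errors uniformly over bins. Let $N=\sum_i\delta_{Z_i}$, and let $\bar N$ be $N$ plus $n$ times Lebesgue measure on $\Omega$. We use the Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1]. For a class of subsets of $\Omega$ with VC dimension at most $C$, they give, with probability at least $1-1/n$,
$$\big|N(F)-n|F|\big|\le C\sqrt{L\,\bar N(F)}\quad\text{for all }F\text{ in the class}.\tag{15}$$

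For fixed $g$, apply (15) to the intersections of an ellipsoid with $\Omega$, with $\{g>u\}$, or with $\{g<-u\}$, where $u>0$. The level sets form two nested families, so the VC dimension is bounded in terms of $d$. For any bin $a$,
$$g_\pm a=\int_0^{\|g\|_\infty}\!\!\int_0^1\mathbf 1\{\pm g>u,\ a>t\}\,dt\,du .$$
Integrating (15) and using Cauchy–Schwarz gives, simultaneously for all bins,
$$\Big(\sum_ig(Z_i)a(Z_i)-n\langle g,a\rangle\Big)^2\le CL\|g\|_\infty\int|g|\,a\,d\bar N.\tag{16}$$
In the same way $\int a\,d\bar N\le2\int a\,dN+C(L\int a\,d\bar N)^{1/2}$, and so
$$\int a\,d\bar N\le CL\Big(1+\int a\,dN\Big).\tag{17}$$

Let $\mathcal G$ be the event that (15) holds and no chosen bin sees $\psi$. By Proposition 3.4,
$$\Pr[\mathcal G^c]\le1/n+CL^{d/2}n_R/R .$$
On $\mathcal G$ we have $n|\langle g,a_r\rangle|\le C_0\rho$, because $e^{-L/2}=1/n$. Together with (16) and (17), this gives
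$$\Big(\sum_i\beta_iv_{ir}\Big)^2\le C\rho^2+CL^2\rho R^{1/2}\,\frac{\int|g|\,a_r\,d\bar N}{\int a_r\,d\bar N}.$$
Average the right side over $\psi$, with $Z$ and the bins fixed. Since $\mathbb E|g(z)|\le C\rho R^{-1/2}$ for every $z$, the average is at most $CL^2\rho^2$. The same bound on $\mathbb E|g(z)|$, together with (14), gives
$$\mathbb E\sum_{r,i}|\beta_i|v_{ir}^2\le C\rho R^{-1/2}n_R\le C\rho\sqrt{n_R}.$$
Thus
$$\mathbb E[\mathcal K\mathbf 1_{\mathcal G}]\le C\big(L^2\rho^2n_R+\rho\sqrt{n_R}\big)\le C\delta^3\eta^2 .$$
By Markov's inequality, $\Pr[\mathcal K>\delta^2\eta^2]\le\Pr[\mathcal G^c]+C\delta$, which proves the theorem. ∎

### A.4 Proof of Proposition 3.6

We use the strong data processing inequality for the binary symmetric channel [1]. Let $t$ be uniform on $\{\pm1\}^J$. Obtain $t'$ by multiplying its coordinates by independent signs whose means lie in $[-\rho,\rho]$. Then every Markov chain $W-t-t'$ satisfies
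$$I(W;t')\le\rho^2I(W;t).\tag{18}$$
Unequal means reduce to the case of equal means by ordinary data processing. By symmetry, (18) also holds with $t$ and $t'$ exchanged.

Condition on $Z$ and the seed, which are independent of the signs $t$ in (5). Let $k$ be the largest number of sample points in one of the $J$ cubes of side $1/\lambda$. Split the sample into groups $I_1,\dots,I_k$, each with at most one point per cube.

List the labels of group $u$ by cube, filling unoccupied places with independent fair signs. This gives a vector $t^{(u)}\in\{\pm1\}^J$. Each pair $(t,t^{(u)})$ is of the kind in (18), and the $t^{(u)}$ are independent given $t$.

With $v_i=(v_{ir})_r$ as in (14) and independent standard normal vectors $\xi^{(u)}$, let
$$Y_u=\sum_{i\in I_u}\epsilon_iv_i+\eta k^{-1/2}\xi^{(u)} .$$
The sum $\sum_uY_u$ has the law of $(D_r/\sqrt{1+N_r})_r$. It therefore suffices to compare the laws of $(Y_u)_u$ under the mixture and under the null.

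Put $I_*=\min\{J,\ n_R\log(1+\eta^{-2})\}$. We have $I(t^{(u)};Y_u)\le J$. The labels within a group are independent and fair, so the Gaussian entropy bound also gives
$$I(t^{(u)};Y_u)\le\frac12\sum_r\log\Big(1+k\eta^{-2}\sum_{i\in I_u}v_{ir}^2\Big).$$
By concavity and (14), $\sum_uI(t^{(u)};Y_u)\le kI_*$.

Each $Y_u$ has the same marginal law under the mixture as under the null, and under the null the $Y_u$ are independent. The Kullback–Leibler divergence is therefore $\sum_uI(Y_u;Y_{<u})$. Using (18) in both directions, and conditional independence given $t$,
$$I(Y_u;Y_{<u})\le\rho^2I(t;Y_{<u})\le\rho^2\sum_{u'}I(t;Y_{u'})\le\rho^4\sum_{u'}I(t^{(u')};Y_{u'})\le\rho^4kI_* .$$
Pinsker's inequality bounds the conditional total variation by $\rho^2k\sqrt{I_*}$. Finally, the cube counts are binomial, so $\mathbb Ee^k\le Je^{2n/J}$ and $\mathbb Ek\le\log J+2n/J$. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.7

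*Proof of Theorem 3.1.* Constants may now depend on $d,s,\alpha,\eta$. Let
$$\lambda_1=\min\big\{n^{\frac2{4s+d}},\ (n\sqrt{n_R})^{\frac1{2s+d}}\big\},$$
and define $\lambda_2\ge1$ by $R_\kappa(\lambda_2)=n_R$. Then $\lambda_j^{-s}\le\rho_j\le2\lambda_j^{-s}$ for $j=1,2$. We use the inequality
$$R_\kappa(t\lambda)\ge t^{(d+1)/2}R_\kappa(\lambda),\qquad t\ge1.\tag{19}$$

*Upper bound.* Take $\lambda=c_1\min\{\lambda_1,\lambda_2/\log n\}$ with $c_1$ small. If $\lambda<\max(\lambda_0,d+1)$, the trivial bound $\rho^*\le1$ suffices.

Otherwise $n\ge\lambda^d$ and $n_R\ge d+1$. Every $g$ with $\|g\|_{H^s}\le1$ and $\|g\|\ge2\lambda^{-s}$ has frequency at most $\lambda$. By (19) and the choice of $\lambda$, both terms in Theorem 3.3 are at most $Cc_1$. For small $c_1$ the power is at least $1-\alpha$, so $\rho^*\le2\lambda^{-s}$.

*Lower bound by $\rho_1$.* Use (5) with $\lambda=\lceil\lambda_1\rceil$ and $\rho=c_2\lambda^{-s}$. Disjoint supports and interpolation give $\|g\|=\rho\|\varphi\|$ and $\|g\|_{H^s}\le C\rho\lambda^s$, which is at most $1$ for small $c_2$.

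Proposition 3.6 bounds the average power by $\alpha+Cc_2^2$. This is less than $1-\alpha$ for small $c_2$. Hence $\rho^*\ge c\rho_1$.

*Lower bound by $\rho_2$.* Let $L=2\log n$ and $\gamma=\max\{d,\ 1/(s-d/2)\}$, and take
$$\lambda=C_1L^\gamma\lambda_2,\qquad\rho=c_3(\sqrt L\lambda)^{-s}.$$
Here $C_1\ge128$, and $c_3\le\frac12$ is chosen so that $\|\rho\psi\|_{H^s}\le1$. Since $n_R\le R\le\lambda^d$, the hypotheses of Theorem 3.5 hold. Moreover, by (19),
$$L^{d/2}n_R/R\le1/C_1,\qquad L\rho\sqrt{n_R}\le L\lambda^{d/2-s}\le C_1^{d/2-s}.$$
For large $C_1$ and $n$, every sequential test of level $\alpha$ has power less than $1-\alpha$ against some packet. That departure has norm at least $c\rho\ge c\rho_2(\log n)^{-C}$. ∎

*Proof of Corollary 3.7.* The bound by $\rho_1$ holds for all bins. For the bound by $\rho_2$, use the packet built for aspect ratio $K^2$, where $K$ is a large constant. Take $C_1\ge K^2$, so that $\lambda h=K$. The proof of Theorem 3.5 uses the shapes of the bins only to bound the probability that one of them sees $\psi$, so we bound this probability directly.

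Suppose the common covariance has an axis longer than $h$. Inequality (11) uses no assumption on the aspect ratio, and it gives $\Pr[B\le L]\le C/K$. Since $B$ does not depend on the reference point, this bounds the probability for all the bins together.

Otherwise all axes are at most $h$. The last step of Appendix A.2 then does not need (12), and each bin sees $\psi$ with probability at most $CL^{d/2}/R$.

Thus Theorem 3.5 holds for these tests with an additional term $C/K$. For $K$ large, the preceding proof gives the lower bound with $\kappa=K^2$. It differs from the bound with $\kappa=1$ by a constant factor. ∎
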